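# CITS Consistency: A Short Proof by Deleting a Sink

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CITS algorithm of Biswas, Sripada, Mukherjee and Abbasi-Asl estimates the causal graph of a stationary Markovian time series by conditional independence tests. Their main theorem says that lagged edges are recovered exactly in the limit, and concurrent edges up to Markov equivalence. This note gives a short, self-contained proof. The substantial step is the equivalence claim, for which the standard argument invokes the Verma–Pearl theorem. Here that step takes one paragraph: a minimal set of vertices that connects two variables in one graph also connects them in the other, since otherwise one vertex could be deleted from it. The argument applies directly to the infinite unrolled graph and covers every threshold below the smallest nonzero dependence in the testing window.

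## 1 Introduction

Conditional independence tests allow causal structure to be learned without a parametric model [2]. In a time series, the order of time directs every edge between different time points, and only edges within a single time point remain ambiguous [3]. Biswas et al. [1] build on this in their CITS algorithm, which searches for separating sets in a window of $2\tau+1$ time points, where $\tau$ is the Markov order. Their main result [1, Theorem 2] is its consistency.

The usual proof of such a result has three parts:

1. Finitely many consistent tests are all correct with probability tending to one.
2. Correct tests reveal the adjacencies and v-structures of the graph.
3. Adjacencies and v-structures determine the Markov equivalence class.

The first two parts are elementary. The third is the theorem of Verma and Pearl [4], and it carries the difficulty. In [1], identification of the class is asserted in one sentence as a consequence of faithfulness.

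This note shortens the third part to a single vertex deletion. The deletion uses the fact that the neighbors of a sink in a moral graph are its parents and form a clique. The same fact supplies the separating sets in the second part, so the whole theorem follows from two short lemmas.

Section 2 states the results. Supplementary S1 reviews earlier proofs and credits the ingredients. Supplementary S2 contains the complete proof, which quotes no earlier result.

## 2 Consistency of CITS from One Property of Sinks

### 2.1 Markovian Structural Causal Model

Fix $p$ and $\tau$, and let $V=\{1,\dots,p\}\times\mathbb Z$. A *temporal DAG* is a directed acyclic graph on $V$ that is invariant under time shifts and whose edges $(u,s)\to(v,t)$ satisfy $0\le t-s\le\tau$. An edge is *lagged* if $s<t$ and *concurrent* if $s=t$. There are finitely many temporal DAGs, since each is determined by its edges into one time slice.

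As in [1], the process $(X_a)_{a\in V}$ is strictly stationary, is Markovian of order $\tau$, and satisfies
$$
X_{v,t}=f_v\big(X_{\mathrm{pa}(v,t)},\epsilon_{v,t}\big), \tag{1}
$$
with jointly independent noises. The parent sets are those of a temporal DAG $G$, which is the DAG of [1] repeated at every time. *Faithfulness* has the two-sided meaning given in [1, Section 2.1]:
$$
X_a\perp\!\!\!\perp X_b\mid X_S\quad\Longleftrightarrow\quad S\text{ separates }a\text{ and }b\text{ in }G. \tag{2}
$$

The *rolled graph* $D_R$ of a directed graph $D$ on $V$ has an edge $u\to v$ whenever $D$ has an edge $(u,s)\to(v,t)$. A rolled edge inherits the label lagged or concurrent, and may carry both.

### 2.2 Separation and Graph Recovery

Let $D$ be any DAG, possibly infinite, and let $U$ be a finite set of vertices. A *sink of $U$* is a vertex of $U$ with no child in $U$. The *moral graph* $M_D(U)$ is the undirected graph on $U$ that joins two vertices if they are adjacent in $D$ or have a common child in $U$. These definitions give at once:

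> **Sink property.** The neighbors in $M_D(U)$ of a sink of $U$ are its parents in $U$, and any two of them are joined in $M_D(U)$.

**Definition 1.** Let $a\ne b$ be vertices outside a set $S$. A *witness* for $(a,b\mid S)$ in $D$ is a finite set $U$ containing $a$ and $b$ such that

- **(W1)** every sink of $U$ lies in $\{a,b\}\cup S$;
- **(W2)** $M_D(U)$ contains a path from $a$ to $b$ that avoids $S$.

The set $S$ *separates* $a$ and $b$ if there is no witness.

This is ordinary d-separation, in the moral-graph form of Lauritzen et al. [5]. Condition (W1) says that each vertex of $U$ has a directed path within $U$ to $\{a,b\}\cup S$. For readers who use the definition by blocked paths, Supplementary S3 checks that the two agree.

Two DAGs are *Markov equivalent* if they have the same separations. Write $[G]$ for the set of temporal DAGs equivalent to $G$. A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent.

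**Lemma 1.** *Let $a\neq b$ be vertices of a DAG.*

1. *If $a$ and $b$ are adjacent, no set separates them.*
2. *If they are non-adjacent and $b$ is not an ancestor of $a$, then $\mathrm{pa}(b)$ separates them.*
3. *If $S$ separates them and $c$ is adjacent to both, then $a\to c\leftarrow b$ if and only if $c\notin S$.*

**Lemma 2.** *Let $G$ and $H$ be DAGs with the same vertices, adjacencies and v-structures. Every inclusion-minimal witness for $(a,b\mid S)$ in $G$ is a witness in $H$. Consequently, $G$ and $H$ are Markov equivalent.*

*See Supplementary S2.1 and S2.2 for the proofs.*

### 2.3 The CITS Algorithm

**Oracle version.** Put $T=2\tau+1$ and $W=\{1,\dots,p\}\times\{1,\dots,T\}$. A *candidate* is an ordered pair $(a,b)$ of distinct vertices, with $b$ at time $T$ and $a$ at a time in $\{T-\tau,\dots,T\}$.

For each candidate, CITS goes through the sets $S\subseteq W\setminus\{a,b\}$ in any order. It deletes the candidate on finding a set with $X_a\perp\!\!\!\perp X_b\mid X_S$. Call this set $S_{ab}$. If there is no such set, the candidate is kept. The output consists of the graph $\hat G$ of arrows $a\to b$ for the kept candidates, repeated in time, and its rolled graph $\hat G_R$.

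The orientation information found by the run is expressed by the usual collider rule [2]. Let $\hat{\mathcal C}$ be the set of temporal DAGs $H$ such that

- **(R1)** a candidate is kept if and only if its endpoints are adjacent in $H$;
- **(R2)** if $(a,b)$ is deleted and $c$ is adjacent to both $a$ and $b$ in $H$, then $a\to c\leftarrow b$ in $H$ if and only if $c\notin S_{ab}$.

Forming $\hat{\mathcal C}$ requires no further tests.

**Theorem 1 (Oracle recovery).** *In the model of Section 2.1, every oracle run has the following properties.*

- **(a)** *The lagged edges of $\hat G$ are exactly those of $G$. Its concurrent edges are those of $G$, each taken in both directions.*
- **(b)** *$\hat{\mathcal C}=[G]$, and every member of this class has the same lagged edges as $G$.*
- **(c)** *Statement (a) also holds for $\hat G_R$ and $G_R$, and $\{H_R:H\in\hat{\mathcal C}\}=\{H_R:H\in[G]\}$.*

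*See Supplementary S2.3 for the proof.*

**Remark 1 (Meaning of recovery up to Markov equivalence).** The algorithm printed in [1] has no orientation step, and its arrows alone do not determine $[G]$. For example, take independent time slices, each following a faithful Gaussian model on $1\to2\to3$, or each following one on $1\to2\leftarrow3$. These models are not equivalent, but by (a) they give the same $\hat G$.

The proof in [1] attributes identification of the class to the conditional independence information. Part (a) describes the printed output exactly, and part (b) proves this identification using only information that the run has already collected. By (c), the run also recovers $\bigcup_{H\in[G]}H_R$, the rolled graph described in [1, Remark 1].

**Sample version.** Let $\mu(a,b\mid S)$ be a dependence measure that vanishes exactly when $X_a\perp\!\!\!\perp X_b\mid X_S$. Let $\hat\mu_n(a,b\mid S)$ be its estimate from a series of length $n$. Sample CITS runs the same search, declaring dependence when $|\hat\mu_n(a,b\mid S)|>\gamma$. Denote the results by $\hat G_n$, $\hat G_{n,R}$ and $\hat{\mathcal C}_n$.

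### 2.4 Theoretical Guarantees

Let $Q$ be the finite set of queries $q=(a,b\mid S)$ with $(a,b)$ a candidate and $S\subseteq W\setminus\{a,b\}$. With the convention $\min\emptyset=\infty$, put
$$
\delta=\min\{|\mu(q)|:q\in Q,\ \mu(q)\ne0\}>0 .
$$

**Theorem 2 (Consistency for unrolled and rolled graphs).** *In the model of Section 2.1, suppose that $\hat\mu_n(q)\to\mu(q)$ in probability for every $q\in Q$. Fix any $\gamma\in(0,\delta)$. With probability tending to one, $\hat G_n$, $\hat G_{n,R}$ and $\hat{\mathcal C}_n$ satisfy (a)–(c). Thus, for both the unrolled and the rolled graph, lagged edges are recovered exactly and concurrent edges up to Markov equivalence.*

This is Theorem 2 of [1], which is stated for some fixed $\gamma>0$ and argued there with $\gamma=\delta/2$. An upper bound on $\gamma$ is necessary, since a threshold above every $|\mu(q)|$ deletes all edges in the limit.

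On an infinite graph, deriving the implication $\Leftarrow$ in (2) from the equations (1) is a separate problem [6]. The present proof needs only an elementary case of that implication, which gives the following variant.

**Corollary 1.** *Theorems 1 and 2 remain true if only the implication $\Rightarrow$ in (2) is assumed, provided that each noise vector $(\epsilon_{v,t})_{v\le p}$ is independent of $(X_{u,s})_{u\le p,\,s<t}$.*

*See Supplementary S2.4 and S2.5 for the proofs.*

## Discussion

The simplification comes from minimizing a set of vertices rather than following a path. A path that is open in one DAG can be blocked in an equivalent DAG, because both its colliders and their descendants can change. A proof by paths must repair these changes case by case. A minimal witness needs no repair, as Lemma 2 shows. Since witnesses are finite, the infinite past requires no truncation or limit.

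Consistency of $\hat\mu_n$ is a hypothesis here, as it is in the original theorem. The separate claims of [1] about particular tests under mixing conditions and about latent variables are not addressed.

## References

1. R. Biswas, S. Sripada, S. Mukherjee, R. Abbasi-Asl. CITS: Nonparametric statistical causal modeling for high-resolution time series. arXiv:2508.01920, 2025.
2. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
3. J. Runge. Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets. *UAI*, 2020. arXiv:2003.03685.
4. T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990. arXiv:1304.1108.
5. S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20(5):491–505, 1990.
6. T. Hochsprung, J. Runge, A. Gerhardus. A global Markov property for solutions of stochastic difference equations and the corresponding full time graphs. *UAI*, PMLR 244:1698–1726, 2024.
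7. M. Kalisch, P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8:613–636, 2007.
8. R. Biswas, S. Mukherjee. Consistent causal inference from time series with PC algorithm and its time-aware extension. arXiv:2210.09038, 2022.
9. T. Verma, J. Pearl. An algorithm for deciding if a set of observed independencies has a causal explanation. *UAI*, 1992. arXiv:1303.5435.
10. L. Younes. *Introduction to Machine Learning*. arXiv:2409.02668, 2024.
11. M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics* 17:333–353, 1990.
12. D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995. arXiv:1302.4938.
13. J. I. Coons, B. Hollering, N. Chakrabarty Paul. Polyhedral geometry of degree-bounded characteristic imset polytopes. arXiv:2611.09633, 2026.
14. D. Dor, M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.
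15. Y. Li, K. Korb, L. Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.
16. E. Mokhtarian, S. Akbari, A. Ghassami, N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

# Supplementary Material

## S1 Earlier Proofs: A Review

The argument in [1] quotes the separation of non-adjacent vertices by the union of their parent sets [4], together with the directed Markov property. It then bounds the probability of a testing error, following [7, 8]. It treats non-adjacency and not being a parent as the same condition, which is valid only for lagged pairs, and it gives no argument for concurrent orientations. The standard way to complete it is the collider rule and the Verma–Pearl theorem [2, 4]. Runge [3] develops this approach for a related time series algorithm. Lemma 1, the rule (R2) and the reduction to an oracle are all classical.

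The equivalence conclusion of Lemma 2 is the hard direction of the Verma–Pearl theorem. It is stated in [4], and proved in [9] by induction and case analysis on active paths and on the directed paths that activate their colliders. A recent textbook proof uses a series of lemmas [10, Theorem 16.18]. Frydenberg [11] proves a more general theorem for chain graphs, using moral graphs.

Chickering's covered edge reversals [12] offer another route. His paper assumes the Verma–Pearl theorem. An independent proof along those lines must find a covered edge on which the graphs differ, show that reversing it preserves acyclicity and all separations, and induct on the number of differing edges. That number is infinite for distinct temporal DAGs, so a further reduction is also needed. The proof below has none of these steps.

Its ingredients have precedents. The equality of moral graphs on all vertex subsets is known; see [13, Corollary 2.6]. Sink elimination is used by Dor and Tarsi [14], and the sink property appears, for example, in [15]. Relation (3) below is part of the criterion for removable vertices of Mokhtarian et al. [16]. The contribution claimed here is their combination in the minimal-witness argument, which I have not seen elsewhere.

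## S2 Proofs of the Theoretical Guarantees

### S2.1 Proof of Lemma 1

1. The set $\{a,b\}$ is a witness for every $S$.

2. Suppose $U$ is a witness for $S=\mathrm{pa}(b)$. Follow arrows from $b$ within $U$ until reaching a sink. This sink is not $a$, by hypothesis, and is not in $S$, by acyclicity. By (W1) it is $b$. The sink property then puts every neighbor of $b$ in the moral graph in $S$, contradicting (W2).

3. If $a\to c\leftarrow b$ and $c\in S$, then $\{a,b,c\}$ is a witness, with path $a,b$. If $c$ is a parent of $a$ or $b$ and $c\notin S$, the same set is a witness, with path $a,c,b$. Both cases contradict separation. ∎

### S2.2 Proof of Lemma 2

Non-adjacent vertices with a common child form a v-structure with it. Hence $M_G(U)=M_H(U)$ for every $U$, and we write $M(U)$ for both.

Let $U$ be a minimal witness in $G$. Only (W1) can fail in $H$, so suppose that some $z\notin\{a,b\}\cup S$ is a sink of $U$ in $H$. By (W1) for $G$, there is $c\in U$ with $z\to c$ in $G$. For every $x\in U$,
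$$
x\to z\ \text{ in }G\quad\Longrightarrow\quad x\to c\ \text{ in }G. \tag{3}
$$
Indeed, $x\to z\leftarrow c$ holds in $H$ but not in $G$, so it is not a v-structure. Thus $x$ and $c$ are adjacent, and acyclicity of $G$ fixes the direction.

Now delete $z$ from $U$. By (3), its parents in $G$ retain the common child $c$. So no new sink appears in $G$, and no edge of $M(U)$ between the remaining vertices is lost. By the sink property in $H$, the neighbors of $z$ in $M(U)$ are pairwise joined, so the path in (W2) can skip $z$. Hence $U\setminus\{z\}$ is a witness in $G$, contradicting minimality.

Every witness is finite and so contains a minimal one. Exchanging the roles of $G$ and $H$ gives Markov equivalence. ∎

### S2.3 Proof of Theorem 1

**(a)** By (2), each recorded set $S_{ab}$ separates $a$ and $b$ in $G$. Candidates with adjacent endpoints are therefore kept, by Lemma 1(1).

Let $(a,b)$ be a candidate with non-adjacent endpoints. If $b$ is not an ancestor of $a$, then $\mathrm{pa}(b)$ separates them, by Lemma 1(2). Otherwise $a$ is also at time $T$ and is not an ancestor of $b$, so $\mathrm{pa}(a)$ separates them. In either case the separating set lies in $W\setminus\{a,b\}$, so by (2) the candidate is deleted. Time order directs the lagged edges, and (a) follows.

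**(b)** Let $H\in[G]$. By Lemma 1(1–2), two vertices of a DAG are adjacent exactly when no set separates them. So $H$ has the adjacencies of $G$, and hence its lagged edges, and satisfies (R1). Each $S_{ab}$ separates $a$ and $b$ in $H$, so Lemma 1(3) gives (R2). Thus $[G]\subseteq\hat{\mathcal C}$, and in particular $G\in\hat{\mathcal C}$.

Conversely, let $H\in\hat{\mathcal C}$. By (R1) and shift invariance, $H$ and $G$ have the same adjacencies. Consider distinct non-adjacent vertices $a,b$ with a common neighbor $c$. After renaming and shifting, $b$ is at time $T$ and $a$ is no later.

- If $(a,b)$ is a candidate, it was deleted, and (R2) shows that $a\to c\leftarrow b$ holds in both graphs or in neither.
- Otherwise $a$ precedes $b$ by more than $\tau$. Its neighbor $c$ then precedes $b$, so $c\to b$ in both graphs.

The v-structures therefore agree, and $H\in[G]$ by Lemma 2.

**(c)** Apply the map $D\mapsto D_R$ to (a) and (b). ∎

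### S2.4 Proof of Theorem 2

Since $Q$ is finite, the event
$$
\max_{q\in Q}|\hat\mu_n(q)-\mu(q)|<\min(\gamma,\delta-\gamma)
$$
has probability tending to one. On this event, $|\hat\mu_n(q)|>\gamma$ exactly when $\mu(q)\ne0$. The sample run is then an oracle run, and Theorem 1 applies. ∎

### S2.5 Proof of Corollary 1

The implication $\Leftarrow$ in (2) was used only in part (a). Up to exchanging $a$ and $b$, it gave $X_a\perp\!\!\!\perp X_b\mid X_{\mathrm{pa}(b)}$, where $b$ is at time $T$, $a$ is no later, and $b$ is not an ancestor of $a$.

Substituting (1) within time slice $T$ expresses $(X_a,X_{\mathrm{pa}(b)})$ as a function of earlier observations and of the time-$T$ noises other than $\epsilon_b$. This vector is therefore independent of $\epsilon_b$. Since $X_b$ is a function of $X_{\mathrm{pa}(b)}$ and $\epsilon_b$, the required conditional independence follows. ∎

## S3 Two Notions of Separation

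This section verifies the standard equivalence of definitions [5] in the present notation, including for infinite graphs.

An interior visit of a walk is a *collider* if both incident edges point into it, and a *non-collider* otherwise. A path from $a$ to $b$ is *open given $S$* if its non-colliders lie outside $S$ and each collider has a descendant in $S$, possibly itself. By definition, $S$ d-separates $a$ and $b$ if no path is open.

*An open path gives a witness.* Let $U$ consist of the path and a directed path from each collider to $S$. Each non-collider has a child on the path, so (W1) holds. No two colliders are consecutive, so skipping them gives a path as in (W2).

*A witness gives an open path.* Inserting common children into the path in (W2) gives a walk in $U$ from $a$ to $b$ whose non-colliders avoid $S$. Among all such walks, choose one with the fewest collider visits and, subject to that, the least length.

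If a vertex repeats, cut out the section between two of its visits. The merged visit is a non-collider only if one of the two visits was. It is a collider only if that section, including its ends, contained one. The shorter walk contradicts the choice, so the walk is a path.

If a collider $c$ has no descendant in $S$, then (W1) gives a directed path in $U$ from $c$ to $a$ or $b$ that avoids $S$. Use it to replace the section between $c$ and that endpoint. This lowers the number of colliders, again contradicting the choice. Hence the path is open. ∎
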